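\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[cm]{fullpage}

\newcommand{\Keywords}[1]{\par\noindent{\small{\em Keywords\/}: #1}}
\newcommand{\tendsd}{\xrightarrow{\ d\ }}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nd}{\mathbb{N}}
\newcommand{\Rd}{\mathbb{R}}
\newcommand{\Zd}{\mathbb{Z}}
\newcommand{\Td}{\mathbb{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\DeclareMathOperator{\Mean}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}[theorem]{\sc Proposition}
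\newtheorem{lemma}[theorem]{\sc Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{A note on the efficiency of ratio statistics for the Hurst index of fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much information on the Hurst index $H$ of a fractional Brownian motion with unknown scale can be retained by averaging a square integrable function of $m$ consecutive ratios of second order increments. For each fixed $H\in(0;1)$ the least possible loss is positive, and we compute it up to $o(1/m)$ as $m\to\infty$. It has order $(\ln m)^2/m$. Relative to the first $m$ sample autocorrelations, the best efficiency of ratio statistics is $1-1/m+o(1/m)$.
\Keywords{fractional Brownian motion, Hurst index, increment ratio, asymptotic efficiency, Wiener chaos}
\end{abstract}

\section{Introduction}

This note is concerned with the best choice of a ratio statistic. Kubilius and Skorniakov \cite{KS} estimate the Hurst index $H$ of fractional Brownian motion (fBm) by averaging a function $h$ of the ratio of two neighbouring second order increments, and they leave $h$ essentially free. One choice gives the increment ratio (IR) statistic of Bardet and Surgailis \cite{BS11}, whose appeal is that a slowly varying scale nearly cancels in every summand. How close to the Cram\'er--Rao bound can one come by choosing $h$ well, if $h$ may depend on $m$ consecutive ratios?

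Let $I$ be the Fisher information on $H$ per observation when the scale is unknown. Let $1/I_m$ be the infimum of the asymptotic variances obtainable from square integrable functions of $m$ ratios. We prove that, for each fixed $H\in(0;1)$, we have $I_m<I$ for all $m$ and
\begin{equation}\label{e:main}
I-I_m=\frac{\kappa\big((\ln m+\beta)^2+1\big)}{m}+\frac{I}{m}+o\Big(\frac1m\Big),\qquad m\to\infty,
\end{equation}
with explicit $\kappa=\kappa(H)>0$ and $\beta=\beta(H)$. The variance $1/I_m$ can be reached without knowing $H$.

The first term of \eqref{e:main} is also lost by the best estimator based on $m$ sample autocorrelations. The second is the cost of taking ratios. Its relative size $1/m$ comes from a result valid for every stationary Gaussian sequence whose spectral density is continuous and comparable to $\abs\lambda^\alpha$, $\alpha\ge0$. The idea is that scale invariance prescribes certain averages of the fourth Wiener kernel of a statistic over three subtori, while a trigonometric polynomial of degree $m$ needs a distance of order $1/m$ to fall off.

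The closest work is \cite{BS11,KS}, where central limit theorems are proved for a given $h$, and \cite{BS13}, where IR estimators for finitely many dilated filters are combined by generalized least squares. For fBm such a combination is asymptotically a ratio statistic in our sense, so our bounds apply to it. Coeurjolly \cite{Co} used the fact that higher Hermite terms only add variance to single out the quadratic variation among power variations. Estimators based on finitely many autocorrelations of a fractional sequence are studied in \cite{TSB}, and the efficiency of finite windows in volatility estimation in \cite{MZ,KR}. The bound $1/I$ for high frequency data is due to \cite{BF}, and the Whittle estimator attains it \cite{FT}. We know of no earlier efficiency bound over all ratio statistics, and have not found either term of \eqref{e:main} in the literature.

Section \ref{s:results} contains the statements and section \ref{s:examples} three examples. The proofs are in section \ref{s:proofs}, which begins with the standard facts they use.

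\section{Main result}\label{s:results}

\subsection{Statement}

We observe $\sigma B^H_{i/n}$, $i=0,\dots,n$, where $\sigma>0$ and $H\in(0;1)$ are unknown. Put $d_i=\sigma(B^H_{(i+1)/n}-2B^H_{i/n}+B^H_{(i-1)/n})$ and $r_i=d_{i+1}/d_i$. Let $\calH_m$ be the space of measurable $h:\Rd^m\to\Rd$ with $\Mean h^2(r_1,\dots,r_m)<\infty$; it does not depend on $H$. For $h\in\calH_m$ set
\[
\bar h_n=\frac1{n-m-1}\sum_{i=1}^{n-m-1}h(r_i,\dots,r_{i+m-1}),\qquad M_h(H)=\Mean\bar h_n,\qquad v_h(H)=\lim_{n\to\infty}n\Var\bar h_n .
\]
If $M_h'(H)\ne0$, then local inversion of $M_h$ at $\bar h_n$, as in \cite{KS}, gives an asymptotically normal estimator with asymptotic variance $v_h/(M_h')^2$. We therefore define, with $0/0=0$,
\[
I_m(H)=\sup_{h\in\calH_m}\frac{M_h'(H)^2}{v_h(H)} .
\]

Integrals over $\Td=\Rd/2\pi\Zd$ and its powers are taken with respect to the uniform \emph{probability} measure, and $\norm\cdot$, $\ip\cdot\cdot$ refer to the corresponding $L^2$ spaces. Let $\omega(\lambda)=2\abs{\sin(\lambda/2)}$. Up to a constant factor, the second order increments have spectral density
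\begin{equation}\label{e:f}
f=\omega^{3-2H}g,\qquad g(\lambda)=\omega(\lambda)^{1+2H}\sum_{k\in\Zd}\abs{\lambda+2\pi k}^{-1-2H},\quad g(0)=1 .
\end{equation}
The information on $H$ in the presence of an unknown $\sigma$ is (see \cite{BF})
\[
I(H)=\tfrac12\norm s^2,\qquad s=\partial_H\ln f-\int\partial_H\ln f .
\]
Let $\rho_k(H)$ be the correlation of $d_i$ and $d_{i+k}$. The optimally weighted minimum distance estimator based on the first $m$ sample autocorrelations has asymptotic variance $1/J_m$, where
\[
J_m(H)=\sum_{j,k=1}^m\rho_j'\,(W^{-1})_{jk}\,\rho_k',\qquad
W_{jk}=\frac{2\int(\cos j\lambda-\rho_j)(\cos k\lambda-\rho_k)f^2}{(\int f)^2}.
\]
Finally, with $\psi=\Gamma'/\Gamma$, put
\[
\kappa=\frac4\pi\,\frac{\Gamma(2-H)^2}{\Gamma(\frac32-H)^2},\qquad \beta=1-\psi(3-2H)-\frac12\int\partial_H\ln g .
\]

\begin{theorem}\label{t:main}
Fix $H\in(0;1)$. Then:
\begin{itemize}
\item[(i)] there is $c=c(H)>0$ such that $(1+c/m)I_m\le J_m<I$ for all $m\ge1$;
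\item[(ii)] $I_m/J_m=1-1/m+o(1/m)$ as $m\to\infty$;
\item[(iii)] $I-J_m=\kappa\big((\ln m+\beta)^2+1\big)/m+O(m^{-5/4}\ln^2m)$ as $m\to\infty$.
\end{itemize}
In particular, \eqref{e:main} holds.
\end{theorem}

We do not claim that a single $h$ attains the supremum $I_m$, and the nearly optimal functions that we construct depend on $H$. Still, one estimator reaches the bound at every $H$. Write $\calH_\infty=\bigcup_m\calH_m$ and $I_\infty=I$.

\begin{proposition}\label{p:attain}
Let $m\in\Nd\cup\{\infty\}$, and let $\widetilde H_n$ be a $\sqrt n$-consistent estimator, for instance the IR estimator, rounded to the grid $n^{-1/2}\Zd\cap(0;1)$. One can choose $h\in\calH_m$, depending only on $n$ and $\widetilde H_n$, so that for every $H\in(0;1)$
\[
\widehat H_n=\widetilde H_n+\frac{\bar h_n-M_h(\widetilde H_n)}{M_h'(\widetilde H_n)}\qquad\text{satisfies}\qquad \sqrt n(\widehat H_n-H)\tendsd N\big(0;1/I_m(H)\big).
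\]
\end{proposition}

\subsection{The cost of taking ratios}\label{ss:cost}

Let $(X_j)_{j\in\Zd}$ be any centered stationary Gaussian sequence with $\Mean X_0X_j=\int\e^{\ii j\lambda}f$, where
\begin{equation}\label{e:A}
f\text{ is continuous and }\ C^{-1}\omega^\alpha\le f\le C\omega^\alpha\ \text{ for some }\alpha\ge0,\ C>0 .
\end{equation}
Put $X=(X_0,\dots,X_m)$. If $\Mean F^2(X)<\infty$, let $v(F)=\lim_n n^{-1}\Var\sum_{j=1}^nF(X_j,\dots,X_{j+m})$; the limit exists by \eqref{e:v} below. Write the projection of $F(X)$ on the second Wiener chaos as $\sum a_{jk}(X_jX_k-\Mean X_jX_k)$. We call
\[
u_F(\lambda)=f(\lambda)\sum_{j,k=0}^ma_{jk}\cos\big((j-k)\lambda\big)
\]
the \emph{symbol} of $F$. This quadratic part contributes $2\norm{u_F}^2$ to $v(F)$.

Call a square integrable $F$ a \emph{ratio function} if $F(cx)=F(x)$ for all $c\ne0$. Up to a null set, this means that $F(x)=h(x_1/x_0,\dots,x_m/x_{m-1})$ for some $h$. Let
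\[
\calV_m=\{pf:\ p\text{ is a real cosine polynomial of degree}\le m\},\qquad \calU_m=\Big\{u\in\calV_m:\int u=0\Big\}.
\]
The least extra variance at which a ratio function can have the symbol $u$ is
\[
\delta_m(u)=\inf\big\{v(F)-2\norm u^2:\ F\text{ is a ratio function on }\Rd^{m+1},\ u_F=u\big\}.
\]

\begin{theorem}\label{t:cost}
Assume \eqref{e:A}. The symbols of ratio functions on $\Rd^{m+1}$ are exactly the elements of $\calU_m$. There are $c,C>0$, depending only on $f$, such that
\begin{equation}\label{e:two}
c\norm u^2\le m\,\delta_m(u)\le C\norm u^2,\qquad m\ge1,\ u\in\calU_m .
\end{equation}
If $u_m\in\calU_m$ and $u_m\to u$ in $L^2(\Td)$, then $m\,\delta_m(u_m)\to2\norm u^2$.
\end{theorem}

\section{Concrete examples}\label{s:examples}

The first example checks the constants by a direct computation, the second concerns the class of \cite{KS}, and the third shows what a good ratio function looks like.

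\medskip\emph{Example 1.} Let $H=1/2$, so that $f=\omega^2$. Differentiating the covariances of the first order increments in $H$ gives
\[
s=2\sum_{k\ge1}a_k\cos k\lambda,\qquad a_k=(k+1)\ln(k+1)-2k\ln k+(k-1)\ln(k-1),
\]
and $I=\sum a_k^2$. The space $\calU_m$ consists of the cosine polynomials of degree at most $m+1$ which have mean zero and vanish at $0$. Hence \eqref{e:sup} below yields
\[
J_m=\sum_{k=1}^{m+1}a_k^2-\frac1{m+1}\Big(\sum_{k=1}^{m+1}a_k\Big)^2 .
\]
Since $a_k\sim1/k$ and $\sum_{k\le m+1}a_k=\ln m+1+O(1/m)$, we recover part (iii) of theorem \ref{t:main} with $\kappa=\beta=1$.

\medskip\emph{Example 2.} The class of \cite{KS} corresponds\footnote{Here $r_1$ has the law of $\rho_1+\sqrt{1-\rho_1^2}\,K$, where $K$ is standard Cauchy. The factor $\sqrt{1-\rho_1^2}$ is missing in the arXiv version of \cite{KS}. Our $M_h$ is always the true mean.} to $m=1$. We have
\[
\rho_1(H)=-2+\frac98\cdot\frac{1-9^{H-1}}{1-4^{H-1}} .
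\]
Since $y/(\e^y-1)$ is strictly decreasing, logarithmic differentiation of the last fraction shows that $\rho_1'>0$. The choice $h=\mathbf 1_{(0;\infty)}$ has $M_h=\pi^{-1}\arccos(-\rho_1)$, so $I_m\ge I_1>0$ for all $H$. At $H=1/2$, example 1 and the inequality $a_k\ge1/k$ give
\[
J_1=\tfrac98\ln^2\tfrac{16}9<0.373,\qquad I\ge a_1^2+a_2^2+\tfrac{\pi^2}6-\tfrac54>2.59 .
\]
Thus at $H=1/2$ every function of a single ratio has efficiency below $15\%$.

\medskip\emph{Example 3.} In theorem \ref{t:cost} take $f=1$ and $u=\cos\lambda$, the symbol of $x_0x_1$. Two ratio functions with this symbol are
\[
F=(m+3)\,\frac{x_0x_1}{x_0^2+\dots+x_m^2},\qquad F^*=\frac{m+3}2\cdot\frac{x_0x_1+x_{m-1}x_m}{x_0^2+\dots+x_m^2}.
\]
The shifts of $F$ are uncorrelated, so $v(F)=1+2/(m+1)$ by \eqref{e:TQ} below. On the other hand, \eqref{e:ends} gives $v(F^*)=1+1/m+o(1/m)$. Dividing the numerator between the two ends of the window halves the cost. By theorem \ref{t:cost}, no other choice lowers it further to first order.

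\section{Auxiliary facts and the proofs}\label{s:proofs}

\subsection{Auxiliary facts}

\subsubsection{Wiener chaos}

Let $(X_j)$ satisfy \eqref{e:A}, let $\Sigma$ be the covariance matrix of $X$, and put $N=m+1$. For square integrable $F$, denote by $F_k$ its component in the $k$th chaos. See \cite{Ja} for background.
\begin{itemize}
\item The function $\Phi(x)=\Mean F(X+x)$ is entire. Let $\Phi_k(x)=\sum a_{j_1\dots j_k}x_{j_1}\cdots x_{j_k}$, with symmetric coefficients, be its Taylor term of degree $k$. Then $F_k$ is obtained from $\Phi_k(X)$ by replacing products with Wick products. If $\Sigma$ is the identity, then $\Mean F_k^2=\Phi_k(\partial)\Phi_k$.
\item The Gaussian density solves the heat equation. So if $\Sigma$ varies with velocity $\dot\Sigma$, then $\Phi$ varies with velocity $\frac12\sum\dot\Sigma_{jk}\partial_j\partial_k\Phi$.
\item The \emph{kernel} of the polynomial $\Phi_k$ is the symmetric function
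\[
G_k(\lambda_1,\dots,\lambda_k)=\sum a_{j_1\dots j_k}\prod_{l=1}^k\e^{\ii j_l\lambda_l}\sqrt{f(\lambda_l)} .
\]
The kernel of a product of polynomials is the symmetrization $\Sym$ of the tensor product of their kernels. For $k\ge1$, the covariance of $F_k$ with its $j$th shift is $k!\int\abs{G_k}^2\e^{\ii j(\lambda_1+\dots+\lambda_k)}$. Hence the sequence of shifts has the continuous spectral density
\begin{equation}\label{e:dens}
t\mapsto k!\int_{\Td^{k-1}}\abs{G_k(\lambda_1,\dots,\lambda_{k-1},t-\lambda_1-\dots-\lambda_{k-1})}^2 .
\end{equation}
By Fej\'er's theorem, $v(F_k)=k!\norm{G_k}_0^2$, where $\norm\cdot_0$ is the $L^2$ norm for the Haar probability measure on the subgroup $\{\lambda_1+\dots+\lambda_k=0\}$. In particular, $u_F(\lambda)=G_2(\lambda,-\lambda)$ and $v(F_2)=2\norm{u_F}^2$.
\item If $(X_j)$ has absolutely summable covariances, then the centered sums of $n$ shifts of $F$, divided by $\sqrt n$, converge in law to $N(0;v(F))$; see \cite[Theorem 2]{Ar}.
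\end{itemize}

\subsubsection{Properties of the fBm}\label{sss:fbm}
\begin{itemize}
\item By self-similarity, $(r_i)$ has the law of $(X_i/X_{i-1})$, where $(X_j)$ has spectral density \eqref{e:f}. Condition \eqref{e:A} holds with $\alpha=3-2H\in(1;3)$. Separating the term $k=0$ in \eqref{e:f} shows that $g-1$ and $\partial_Hg$ belong to $C^1(\Td)$, vanish at $0$, and have derivatives $O(\omega^H)$.
\item The density of $X/\abs X$ on the sphere is proportional to $(x^T\Sigma^{-1}x)^{-N/2}$. Therefore the $L^2$ norms on $\calH_m$ for different $H$ are equivalent, and the mean of an integrable function of finitely many ratios is smooth in $H$.
\item Locally uniformly in $H$, $\rho_k=O(k^{2H-4})$ (see \cite{Co}). The maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation \cite{KRo}. So the covariance series for $v_h$ converges locally uniformly in $H$. Hence $v_h$ is continuous, and $n\Var\bar h_n\to v_h$ locally uniformly.
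\end{itemize}

\subsubsection{Jacobi polynomials}\label{sss:jacobi}
Let $y=\omega^2/4$. The uniform measure on $\Td$ is carried to $\pi^{-1}y^{-1/2}(1-y)^{-1/2}\d y$ on $(0;1)$. For $\alpha>1$ define polynomials $p_k$ and numbers $\nu_k$ by
\[
y^{\alpha-\frac12}(1-y)^{-\frac12}p_k(y)=\frac1{k!}\frac{\d^k}{\d y^k}\Big(y^{k+\alpha-\frac12}(1-y)^{k-\frac12}\Big),\qquad
\nu_k=\frac{\Gamma(k+\alpha+\frac12)\Gamma(k+\frac12)}{(2k+\alpha)\,k!\,\Gamma(k+\alpha)} .
\]
The functions $e_k=(\pi/\nu_k)^{1/2}y^{\alpha/2}p_k(y)$, $k\ge0$, form an orthonormal basis of the even functions in $L^2(\Td)$. Multiplication by $\omega^2$ is tridiagonal in this basis, and on $(0;2\pi)$
\begin{equation}\label{e:ode}
-e_k''+\alpha(\alpha-1)\omega^{-2}e_k=(k+\alpha/2)^2e_k .
\end{equation}
See \cite[(4.3.1), (4.3.3), (4.24.2)]{Sz}. We also use the Fej\'er--Riesz theorem \cite[\S1.2]{Sz}: a nonnegative trigonometric polynomial of degree $k$ equals $\abs{\sum_{j=0}^kb_j\e^{\ii jt}}^2$, and the $b_j$ can be taken real if the polynomial is even.

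\subsection{Proof of theorem \ref{t:cost}}

Constants $C$ do not depend on $m$. We start with weighted polynomial inequalities of the kind studied in \cite{MT}. We include a proof because uniformity in the zeros of the weight is needed.

\begin{lemma}\label{l:poly}
Let $w(t)=\omega(t-t_1)^{\alpha_1}\omega(t-t_2)^{\alpha_2}$ with $0\le\alpha_1,\alpha_2\le\alpha$, and let $p$ be a complex trigonometric polynomial of degree at most $m$. Then, with $C=C(\alpha)$:
\begin{itemize}
\item[(a)] $\sup\abs{pw}^2\le Cm\norm{pw}^2$;
\item[(b)] there is a trigonometric polynomial $\tilde p\ge\abs p$ of degree at most $m$, even if $p$ is even, with $\norm{\tilde pw}\le C\norm{pw}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $L=\lceil\alpha\rceil+1$. Take a smooth compactly supported $\chi$ equal to $1$ on $[-1;1]$, and put $V(t)=\sum_j\chi(j/m)\e^{\ii jt}$. Then $p=p*V$, and Poisson summation gives $\abs V\le Cm(1+m\omega)^{-2L}$. Let $k=\lceil m/L\rceil$. Since $\sum_{j=1}^k\sin^2(jt/2)\asymp k\min(1,k^2\omega(t)^2)$, the even polynomial
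\[
\widetilde V(t)=C_0m\Big(k^{-3}\sum_{j=1}^k\frac{\sin^2(jt/2)}{\sin^2(t/2)}\Big)^L
\]
is comparable to $m(1+m\omega)^{-2L}$, and it dominates $\abs V$ for a suitable $C_0$. Its degree is $L(k-1)\le m$. Put $\tilde p=\abs p*\widetilde V$, so that $\tilde p\ge\abs p$.

Let $w_m(t)=\prod_l(\omega(t-t_l)+1/m)^{\alpha_l}$. As $w_m(t)\le w_m(t')(1+m\omega(t-t'))^{2\alpha}$, we have
\[
\tilde pw_m\le C\,(\abs pw_m)*\big(m(1+m\omega)^{-2}\big).
\]
The inequalities of Cauchy--Schwarz and Young give $\sup(\tilde pw_m)^2\le Cm\norm{pw_m}^2$ and $\norm{\tilde pw_m}\le C\norm{pw_m}$. By the first of these, the set where $\min_l\omega(t-t_l)<\varepsilon/m$ contributes at most half of $\norm{pw_m}^2$ if $\varepsilon=\varepsilon(\alpha)$ is small. Outside this set $w_m\le Cw$. Hence $\norm{pw_m}\le C\norm{pw}$, and both claims follow.
\end{proof}

Apply (a) to the last variable of $G_k$. It shows that the density \eqref{e:dens} is at most $Cm\Mean F_k^2$, and so are its Fej\'er means. Different chaoses are orthogonal, so dominated convergence gives
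\begin{equation}\label{e:v}
v(F)=\sum_{k\ge1}k!\,\norm{G_k}_0^2\le Cm\Var F(X)
\end{equation}
for every square integrable $F$. In particular, $\sqrt v$ is a seminorm.

\medskip\emph{Step 1. Scale invariance.} For a ratio function, $\Mean F(cX+x)=\Phi(x/c)$. Differentiating at $c=1$ and writing $\Delta=\sum\Sigma_{jk}\partial_j\partial_k$, we get
\begin{equation}\label{e:euler}
\Delta\Phi_{k+2}=-k\,\Phi_k,\qquad k\ge0 .
\end{equation}
For $k=0$ this says that $\int u_F=0$, so $u_F\in\calU_m$. For $k=2$ it says that $12\sum_{l,l'}a_{jj'll'}\Sigma_{ll'}=-2a_{jj'}$. In terms of the symmetric function $S(\lambda,\mu)=G_4(\lambda,-\lambda,\mu,-\mu)$, this gives
\begin{equation}\label{e:trace}
\int S(\lambda,\mu)\,\d\mu=-\tfrac16\,u_F(\lambda).
\end{equation}

\medskip\emph{Step 2. Lower bounds.} By \eqref{e:v}, $v(F)-2\norm{u_F}^2\ge24\norm{G_4}_0^2$. Parametrize the subgroup $\{\lambda_1+\dots+\lambda_4=0\}$ by $(\lambda,t-\lambda,\mu,-t-\mu)$. For fixed $\lambda,\mu$ we have
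\[
\abs{G_4}^2=\abs{p(t)}^2w(t),\qquad w(t)=f(t-\lambda)f(t+\mu),
\]
where $p$ is a trigonometric polynomial of degree at most $m$. Lemma \ref{l:poly}(a) gives $\abs{S(\lambda,\mu)}^2\le Cm\int\abs{G_4}^2\d t$. With \eqref{e:trace} we obtain $\norm{u_F}^2\le36\norm S^2\le Cm\norm{G_4}_0^2$, which proves the left inequality in \eqref{e:two}.

To find the sharp constant, let $A$ be the part of the subgroup where
\[
\omega(\lambda_1+\lambda_2)<\min\big(\omega(\lambda_1+\lambda_3),\omega(\lambda_1+\lambda_4)\big).
\]
By symmetry, $\int_A\abs{G_4}^2=\frac13\norm{G_4}_0^2$. Fix $\eta>0$ and put
\[
\theta_m(\lambda,\mu)=\sup_{p\ne0,\ \deg p\le m}\frac{\abs{p(0)}^2w(0)}{m\int\abs p^2w\,(\mathbf 1_A+\eta)\,\d t}.
\]
Lemma \ref{l:poly}(a) gives $\theta_m\le C/\eta$. We claim that
\begin{equation}\label{e:chr}
\limsup_{m\to\infty}\theta_m(\lambda,\mu)\le2\qquad\text{if }\lambda,\ \mu,\ \lambda+\mu,\ \lambda-\mu\text{ are nonzero in }\Td .
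\end{equation}
This is a classical type of estimate for Christoffel functions (cf.\ \cite{MNT}). Under the stated condition, $w(0)>0$ and $\mathbf 1_A=1$ for $t$ near $0$. The polynomial $\phi_0(t)=(\omega(t-\lambda)\omega(t+\mu))^{2\lceil\alpha\rceil}$ is at most $Cw$. Hence, for $\varepsilon\in(0;1)$ and a large integer $l$,
\[
\phi(t):=(1-\varepsilon)w(0)\frac{\phi_0(t)}{\phi_0(0)}\cos^{2l}\frac t2\le w(t)(\mathbf 1_A+\eta)\qquad\text{for all }t.
\]
Indeed, near $0$ this holds for all $l$ by continuity, and elsewhere the cosine factor is small. Write $\phi=\abs b^2$ by the Fej\'er--Riesz theorem. The product $pb$ has at most $2m+1+\deg\phi$ frequencies, so $\abs{p(0)}^2\phi(0)\le(2m+1+\deg\phi)\int\abs p^2\phi$. Letting $m\to\infty$ and then $\varepsilon\to0$ proves \eqref{e:chr}.

Now let $u_m\to u$, and for each $m$ take any ratio function with symbol $u_m$. By \eqref{e:trace}, the definition of $\theta_m$ and the Cauchy--Schwarz inequality,
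\[
\frac{\ip{u_m}u^2}9=\Big|\iint S(\lambda,\mu)\big(u(\lambda)+u(\mu)\big)\Big|^2\le m\Big(\frac13+\eta\Big)\norm{G_4}_0^2\iint\theta_m(\lambda,\mu)\big(u(\lambda)+u(\mu)\big)^2 .
\]
Since $\int u=0$, the reverse Fatou lemma bounds the upper limit of the last integral by $4\norm u^2$. Letting $\eta\to0$, we get $\liminf m\norm{G_4}_0^2\ge\norm u^2/12$. Thus $\liminf m\,\delta_m(u_m)\ge2\norm u^2$.

\medskip\emph{Step 3. Normalizing a quadratic form.} Let $Q$ be a quadratic form on $\Rd^N$ with $\Mean Q(X)=0$, and let $q$ be its kernel. Put
\[
R(x)=x^T\Sigma^{-1}x,\qquad TQ=(N+2)\,Q/R,\qquad [Q]^2=\sup_t\int\abs{q(\lambda,t-\lambda)}^2\d\lambda .
\]
Note that $\Mean Q^2=2\norm q^2\le2[Q]^2$. The function $F=TQ$ is a bounded ratio function, and we compute its chaos expansion. The variable $R(X)$ has the $\chi^2_N$ law and is independent of $Q(X)/R(X)$. Therefore $\Mean F=0$ and
\begin{equation}\label{e:TQ}
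\Mean FQ=\Mean Q^2,\qquad \Mean F^2=(1+2/N)\Mean Q^2 .
\end{equation}

Pass for a moment to coordinates in which $\Sigma$ is the identity, so that $Q$ has trace zero. By orthogonal invariance, the mean of $(X+x)(X+x)^T/\abs{X+x}^2$ is a combination of $xx^T$ and the identity, with coefficients depending on $\abs x$ only. Hence $\Phi=\sum_{k\ge0}c_kQR^k$, and $c_0=1$ by \eqref{e:TQ}. Thus $F_2=Q$. Since $\Delta(QR^k)=2k(N+2+2k)QR^{k-1}$, relation \eqref{e:euler} and the formula $\Mean F_j^2=\Phi_j(\partial)\Phi_j$ give
\[
c_k=-\frac{c_{k-1}}{N+2+2k},\qquad \Mean F_{2k+2}^2=\frac{2k}{N+2+2k}\,\Mean F_{2k}^2,\qquad k\ge1 .
\]
Subtracting the chaoses of orders $2,4,6$ from \eqref{e:TQ} leaves
\[
\sum_{k\ge8}\Mean F_k^2=\frac{48\,\Mean Q^2}{N(N+4)(N+6)} .
\]
By \eqref{e:v}, these chaoses contribute at most $C[Q]^2/m^2$ to $v(F)$.

Return to the original coordinates and let $P$ be the kernel of $R$. Then $P(\lambda,-\mu)$ is the integral kernel of the orthogonal projection on $E_m=\mathrm{span}\{\e^{\ii j\lambda}\sqrt f:0\le j\le m\}$, so $\norm P^2=N$. For any square integrable $K$, integrating first in $\lambda_1$ shows that
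\begin{equation}\label{e:tensor}
\norm{\Sym(q\otimes K)}_0\le\norm{q\otimes K}_0\le[Q]\,\norm K .
\end{equation}
Taking $K=P\otimes P$ gives $v(F_6)\le C[Q]^2/m^2$. Taking $K=P$, we conclude that
\begin{equation}\label{e:excess}
v(TQ)-2\norm{u_Q}^2=v(TQ-Q)=\frac{24\norm{\Sym(q\otimes P)}_0^2}{(N+4)^2}+O\Big(\frac{[Q]^2}{m^2}\Big)\le\frac{C[Q]^2}m .
\end{equation}

\medskip\emph{Step 4. A form with a given symbol.} Let $u=pf\in\calU_m$, and take $\tilde p$ from lemma \ref{l:poly}(b) with $w=\omega^\alpha$. Write $(\tilde p\pm p)/2=\abs{b^\pm}^2$, where $b^\pm=\sum_{j=0}^mb^\pm_j\e^{\ii j\lambda}$ has real coefficients. The form
\[
Q=\Big(\sum b_j^+x_j\Big)^2-\Big(\sum b_j^-x_j\Big)^2
\]
has symbol $u$ and mean $\int u=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:lift}
[Q]\le\norm{\abs{b^+}^2f}+\norm{\abs{b^-}^2f}\le2\norm{\tilde pf}\le C\norm u .
\end{equation}
So $TQ$ is a ratio function with symbol $u$, and \eqref{e:excess} gives the right inequality in \eqref{e:two}.

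\medskip\emph{Step 5. The two ends of the window.} Fix $k$ and a quadratic form $Q^0$ in $x_0,\dots,x_k$ with mean zero, kernel $q^0$ and symbol $u^0$. For $m\ge k$ put
\[
Q^*=\tfrac12\big(Q^0(x_0,\dots,x_k)+Q^0(x_{m-k},\dots,x_m)\big).
\]
This form has symbol $u^0$, and $[Q^*]\le[Q^0]$. We show that
\begin{equation}\label{e:ends}
m\,v(TQ^*-Q^*)\to2\norm{u^0}^2 .
\end{equation}

Let $P^0(\lambda,\mu)=\sum_{j=0}^m\e^{\ii j(\lambda+\mu)}$. Both $P$ and $P^0$ correspond to projections of rank $N$, so
\[
\norm{P-P^0}^2=2\sum_{j=0}^m\dist^2(\e^{\ii j\lambda},E_m).
\]
As $f>0$ a.e., for any $\varepsilon>0$ there is a trigonometric polynomial $b$ with $\norm{1-b\sqrt f}<\varepsilon$. All but $2\deg b$ of the distances are then less than $\varepsilon$. Hence $\norm{P-P^0}=o(\sqrt m)$.

Let $D_m(t)=\sum_{\abs j\le m}\e^{\ii jt}$, and let $q^*$ be the kernel of $Q^*$. In the coordinates of step 2,
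\[
q^*\otimes P^0=q^0(\lambda,t-\lambda)\,\frac{1+\e^{\ii(m-k)t}}2\sum_{j=0}^m\e^{-\ii jt}=\tfrac12\,q^0(\lambda,t-\lambda)D_m(t)+O(1).
\]
The function $q^0$ is continuous and $D_m^2/(2m+1)$ is the Fej\'er kernel. Together with \eqref{e:tensor}, this shows that $q^*\otimes P$ differs from $\frac12u^0(\lambda_1)D_m(\lambda_1+\lambda_2)$ by $o(\sqrt m)$ in the norm $\norm\cdot_0$. Since $D_m$ is even, the symmetrization of the latter function on the subgroup is
\[
\frac1{24}\Big(\sum_{l=1}^4u^0(\lambda_l)\Big)\sum_{j=2}^4D_m(\lambda_1+\lambda_j).
\]
Square this and integrate. Any two of the sums $\lambda_1+\lambda_j$ are independent and uniform, so the cross terms are $O((\int\abs{D_m})^2)=O(\ln^2m)$. Each of the three diagonal terms equals
\[
\frac{2m+1}{24^2}\Big(\iint\big(2u^0(\lambda)+2u^0(\mu)\big)^2+o(1)\Big)=\frac{m\norm{u^0}^2}{36}+o(m).
\]
Thus $\norm{\Sym(q^*\otimes P)}_0^2=m\norm{u^0}^2/12+o(m)$, and \eqref{e:excess} gives \eqref{e:ends}.

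Finally, let $u_m\to u$. Fix $k$ and choose $Q^0$ with symbol $u_k$. For $m\ge k$ let $Q$ be the form of step 4 with symbol $u_m-u_k$. Then $T(Q^*+Q)$ has symbol $u_m$. The triangle inequality for $\sqrt v$, together with \eqref{e:excess}--\eqref{e:ends}, gives
\[
\limsup_{m\to\infty}\sqrt{m\,\delta_m(u_m)}\le\sqrt2\,\norm{u_k}+C\norm{u-u_k}.
\]
Letting $k\to\infty$ completes the proof. \qed

\subsection{Proof of theorem \ref{t:main}}

Let $F$ be the ratio function corresponding to $h\in\calH_m$. By the heat equation and because $\int u_F=0$,
\[
M_h'=\sum a_{jk}\,\partial_H\Sigma_{jk}=\int u_F\,\partial_H\ln f=\ip{u_F}s .
\]
The functions $(\cos k\lambda-\rho_k)f/\int f$, $1\le k\le m$, form a basis of $\calU_m$. Their Gram matrix is $W/2$ and their inner products with $s$ are $\rho_k'$. Consequently,
\begin{equation}\label{e:sup}
I_m=\sup_{u\in\calU_m}\frac{\ip us^2}{2\norm u^2+\delta_m(u)},\qquad J_m=\sup_{u\in\calU_m}\frac{\ip us^2}{2\norm u^2}=I-\tfrac12\dist^2(s,\calU_m).
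\end{equation}
Since $\int\ln\omega=0$, we have
\[
s=s_0+\partial_H\ln g,\qquad s_0=-2\ln\omega-\int\partial_H\ln g .
\]
So $s$ is unbounded and does not belong to $\calU_m$. Part (i) now follows from \eqref{e:two} and \eqref{e:sup}.

\medskip\emph{Proof of (iii).} Use the basis of subsection \ref{sss:jacobi} with $\alpha=3-2H$, and let $\Pi$ be the projection on the closed span of $\{e_k:k>m\}$. For complex $\abs z\le1/4$, integrating by parts $k$ times gives
\[
\int y^ze_k=\frac1{\sqrt{\pi\nu_k}}\cdot\frac{\Gamma(\frac{\alpha+1}2+z)}{\Gamma(\frac\alpha2-z)}\cdot\frac{\Gamma(k+\frac\alpha2-z)\,\Gamma(k+\frac12)}{k!\,\Gamma(k+\frac\alpha2+1+z)} .
\]
By Stirling's formula, uniformly in such $z$,
\begin{equation}\label{e:coef}
\int\omega^{2z}e_k=\sqrt{\frac2\pi}\,\frac{\Gamma(2-H+z)}{\Gamma(\frac32-H-z)}\,\frac{(2/k)^{2z}}k\,\big(1+O(1/k)\big).
\end{equation}
Cauchy's estimate allows us to differentiate at $z=0$. Using $\psi(2-H)+\psi(\frac32-H)+2\ln2=2\psi(3-2H)$, we find
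\[
\ip{s_0}{e_k}=\sqrt{2\kappa}\;\frac{\ln k+\beta-1}k+O\Big(\frac{\ln k}{k^2}\Big).
\]
Hence $\xi=\Pi s_0$ satisfies
\begin{equation}\label{e:xi}
\norm\xi^2=\frac{2\kappa\big((\ln m+\beta)^2+1\big)}m+O\Big(\frac{\ln^2m}{m^2}\Big).
\end{equation}
It remains to show that neither the factor $g$ nor the constraint $\int u=0$ matters at the stated precision.

First, for every even $\phi\in C^1(\Td)$ with $\phi(0)=0$,
\begin{equation}\label{e:smooth}
\norm{\Pi\phi}=O(1/m).
\end{equation}
Indeed, by \eqref{e:ode} and integration by parts, the functions $e_k/(k+\alpha/2)$ are orthonormal for the positive quadratic form $\norm{\phi'}^2+\alpha(\alpha-1)\norm{\phi/\omega}^2$. The coefficients of $\phi$ in this system are $(k+\alpha/2)\ip\phi{e_k}$, and they are square summable by Bessel's inequality.

Multiplication by $\omega^2$ is bounded and tridiagonal, so
\[
\norm{\omega^2\xi-\Pi(\omega^2s_0)}\le C\big(\abs{\ip{s_0}{e_m}}+\abs{\ip{s_0}{e_{m+1}}}\big).
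\]
Applying \eqref{e:smooth} to $\omega^2s_0$ gives $\norm{\omega^2\xi}=O(m^{-1}\ln m)$. Therefore
\[
\norm{\omega\xi}\le\big(\norm\xi\,\norm{\omega^2\xi}\big)^{1/2}=O(m^{-3/4}\ln m).
\]

By subsection \ref{sss:fbm}, \eqref{e:smooth} also applies to $s/g-s_0$. So $\zeta=\Pi(s/g)$ satisfies $\norm{\zeta-\xi}=O(1/m)$. As $\abs{g^{\pm1}-1}\le C\omega$, both $g\zeta$ and $\zeta/g$ lie within $O(m^{-3/4}\ln m)$ of $\xi$. Since $\calV_m=g\cdot\mathrm{span}\{e_0,\dots,e_m\}$, we have $s-g\zeta\in\calV_m$ and $\zeta/g\perp\calV_m$. It follows that
\begin{equation}\label{e:distV}
\dist(s,\calV_m)=\dist(g\zeta,\calV_m)=\norm\xi+O(m^{-3/4}\ln m).
\end{equation}

Next, \eqref{e:coef} at $z=0$ and \eqref{e:smooth} for $1/g-1$ give $\dist(1,\calV_m)\le C\norm{\Pi(1/g)}=O(m^{-1/2})$. Let $\hat s$ and $\hat1$ be the projections of $s$ and $1$ on $\calV_m$. The space $\calU_m$ is the orthogonal complement of $\hat1$ in $\calV_m$, and $\ip s1=0$. Hence
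\[
\dist^2(s,\calU_m)-\dist^2(s,\calV_m)=\frac{\ip{\hat s}{\hat1}^2}{\norm{\hat1}^2}=\frac{\ip{s-\hat s}{1-\hat1}^2}{\norm{\hat1}^2}=O\Big(\frac{\ln^2m}{m^2}\Big).
\]
Together with \eqref{e:sup}, \eqref{e:xi} and \eqref{e:distV}, this proves (iii).

\medskip\emph{Proof of (ii).} By (iii), the projection of $s$ on $\calU_m$ converges to $s$. Inserting it in \eqref{e:sup} and using theorem \ref{t:cost}, we get $I_m\ge J_m(1-1/m+o(1/m))$. In particular, $I_m\to I$.

Conversely, choose $u_m\in\calU_m$ attaining the first supremum in \eqref{e:sup} up to $m^{-2}$, normalized by $\norm{u_m}=\norm s$ and $\ip{u_m}s\ge0$. Since $I_m\to I$, we have $\ip{u_m}s\to\norm s^2$, that is, $u_m\to s$. Theorem \ref{t:cost} now gives $I_m\le J_m(1-1/m+o(1/m))$. \qed

\subsection{Proof of proposition \ref{p:attain}}

We use Le Cam's discretized one-step construction (see \cite[\S5.7]{vdV}). Let $(h^j)_{j\ge1}$ be a sequence dense in $\calH_m$; for $m=\infty$, let it contain a dense subset of every $\calH_k$. Put $\Lambda_h=2M_h'-v_h$. Optimizing over multiples of $h$ and using \eqref{e:v}, we see that
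\[
\sup_j\Lambda_{h^j}(H)=\sup_{h\in\calH_m}\Lambda_h(H)=I_m(H)
\]
for every $H$. For $m=\infty$ this uses theorem \ref{t:main}. The inequality $(M_h')^2\le I_mv_h$ and the parallelogram identity give, for $h,\tilde h\in\calH_m$,
\begin{equation}\label{e:par}
\big(\sqrt{v_h}-\sqrt{I_m}\big)^2\le I_m-\Lambda_h,\qquad v_{h-\tilde h}\le2(I_m-\Lambda_h)+2(I_m-\Lambda_{\tilde h}).
\end{equation}

By subsection \ref{sss:fbm}, we can choose $k_n\to\infty$ so slowly that, for large $n$,
\[
\abs{M'_{h^j}(x)-M'_{h^j}(x')}+\abs{v_{h^j}(x)-v_{h^j}(x')}+\abs{n\Var_x(\bar h^j_n-\bar h^l_n)-v_{h^j-h^l}(x)}\le1/k_n
\]
whenever $j,l\le k_n$, $x,x'\in[1/k_n;1-1/k_n]$ and $\abs{x-x'}\le n^{-1/3}$. Here $\Var_x$ is the variance for Hurst index $x$. Take for $h$ the first of $h^1,\dots,h^{k_n}$ that maximizes $\Lambda_h(\widetilde H_n)$.

Fix $H$, and first replace $\widetilde H_n$ by a deterministic sequence $H_n=H+O(n^{-1/2})$. The selected functions satisfy $\Lambda_h(H)\to I_m(H)$. By \eqref{e:par}, both $v_h(H)$ and $M_h'(H)$ tend to $I_m(H)$, which is positive by example 2. Let $Z_n=\sqrt n(\bar h_n-M_h(H))$. For each fixed $l$, \eqref{e:par} also gives
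\[
\limsup_{n\to\infty}\Mean\big(Z_n-\sqrt n(\bar h^l_n-M_{h^l}(H))\big)^2\le2\big(I_m(H)-\Lambda_{h^l}(H)\big).
\]
The right side can be made arbitrarily small. The central limit theorem for $h^l$ therefore implies $Z_n\tendsd N(0;I_m(H))$. The same bound shows that changing the sequence $(H_n)$ changes $Z_n$ by $o_P(1)$. By the mean value theorem and the choice of $k_n$,
\[
\sqrt n(\widehat H_n-H)=Z_n/I_m(H)+o_P(1).
\]
With probability arbitrarily close to one, $\widetilde H_n$ is one of a bounded number of grid points within $O(n^{-1/2})$ of $H$. So the last relation also holds for $\widetilde H_n$, with $Z_n$ taken from the constant sequence $H_n=H$. \qed

\end{document}
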